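\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\tv}{\widetilde{v}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Overlapping Schwarz preconditioners with sparse interface corrections for $2m$th-order elliptic problems with jump coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

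\begin{document}
\maketitle

\begin{abstract}
For elliptic problems of order $2m$, the known condition number bound for two-level additive Schwarz preconditioners with subdomain size $H$ and overlap $\delta$ is $O((H/\delta)^{2m-1})$.
We reduce it to $O(1)$ by adding a term $ZZ^T$, where the number of nonzero entries of $Z$ is at most proportional to the number of fine elements.
The local problems are unchanged, the coarse problem has $O(1)$ unknowns per subdomain, and the bound is uniform over all positive coefficients that are constant on coarse elements.
We assume quasi-uniform meshes, a measure condition on the subdomain interface, and a discretization with a weighted norm equivalence and a stable local basis and interpolant.
Conforming, nonconforming, and interior penalty examples are given.
For a constant coefficient and subdomains obtained by extending coarse elements, we prove that the rank of the added term is of optimal order.
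\end{abstract}

\section{Introduction}
\label{Sec:Intro}
Elliptic equations of order $2m$ describe diffusion when $m=1$ and thin plates when $m=2$, and they occur in phase-field models when $m=3$.
If a body is made of several materials, the coefficient of the equation may jump by orders of magnitude.
Conforming~\cite{HZ}, nonconforming~\cite{JW,WX}, and interior penalty~\cite{BS} discretizations are available, and on fine meshes all of them need preconditioning.

Consider the two-level additive Schwarz preconditioner $M^{-1}$ for the stiffness matrix $A$, with mesh size $h$ and $N$ subdomains of diameter $H$ and overlap $\delta$ in $\R^d$.
Extending results for $m=1$~\cite{DW} and $m=2$~\cite{Brenner96,BW}, Park~\cite[Theorem~5.2]{Park} constructed a universal coarse space of dimension $O(N)$ for the polyharmonic equation and proved
\begin{equation}
\label{Park}
\kappa(M^{-1}A)\lesssim 1+(H/\delta)^{2m-1}.
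\end{equation}
He left heterogeneous coefficients as an open problem.
Brenner~\cite{Brenner00} had shown that the exponent is sharp for the standard methods with $m=1,2$.
A small overlap is therefore expensive at high order: for $m=3$ and $H/\delta=16$, the right-hand side of~\eqref{Park} exceeds $10^6$.

Several remedies are known in other settings.
Substructuring gives polylogarithmic bounds for plates~\cite{LMV}.
For $m=1$, multilevel splittings on the interface were used in~\cite{TCK}, and bounds that allow arbitrary jumps at the price of logarithmic factors appear in~\cite{DKW,DSW}.
Coarse spaces built from local eigenproblems~\cite{EGLW,GLR,GenEO,WCK} can remove the dependence on both the coefficient and the overlap, but they do so by enlarging the coarse problem that is solved in each iteration.

In this paper, we keep the local problems and a coarse problem of size $O(N)$, and add a term $Z_LZ_L^T$.
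The columns of $Z_L$ are functions supported near the subdomain interface on $L$ dyadic scales, and applying this term requires no linear solve.
Let $m\ge1$ and $d\ge2$, and let the coefficient be constant on each element of a quasi-uniform coarse mesh.
Under Assumption~\ref{Ass:FEM} on the discretization and Assumption~\ref{Ass:local} on the subdomains, Theorem~\ref{Thm:main} gives
\begin{equation}
\label{new}
\kappa(M_L^{-1}A)\lesssim 1+\left(\frac{H}{2^L\delta}\right)^{2m-1}
\end{equation}
for $L=0$ and for all $L$ such that $2^{-L}H$ exceeds a fixed multiple of $h$.
The constant does not depend on the size or the pattern of the jumps.
The matrix $Z_L$ has $O(2^{(d-1)L}N)$ columns and $O(h^{-d})$ nonzero entries, uniformly in $L$.
The case $L=0$ extends~\eqref{Park} to jump coefficients without a logarithmic loss, and $2^L\approx H/\delta$ gives $\kappa(M_L^{-1}A)\lesssim1$, even for minimal overlap.
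For a constant coefficient, Park's coarse space can be retained and $Z_L$ can be written down explicitly.

Some modification of the preconditioner is unavoidable.
For a constant coefficient and subdomains obtained by extending coarse elements, Theorem~\ref{Thm:lower} shows that no positive semidefinite term of rank $O(2^{(d-1)L}N)$, added to the local solvers, does better than~\eqref{new}.
In particular, a uniform bound obtained by enriching the coarse space requires a coarse problem with $\gtrsim(H/\delta)^{d-1}N$ unknowns.

The construction uses several existing ideas.
Our interface functions are localized operator-adapted wavelets, which come from localized orthogonal decomposition~\cite{MP} and gamblets~\cite{Owhadi}; see~\cite{HouZhang,OS} for higher-order operators and~\cite{CEL,PS} for high contrast.
Their definition follows Feischl and Peterseim~\cite{FP}, and the proof of their decay follows~\cite{KPY}.
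The closest stability result is~\cite[Lemma~6]{FP}.
It concerns $m=1$, has contrast-dependent constants, and requires a sufficiently small localization error of order $1/L$ on every level.
We show that square-summable errors suffice, with no smallness condition, and we use this to choose supports that give both the optimal rank and the linear number of nonzero entries.
The explicit variant combines the multilevel splittings of~\cite{BPX,Oswald} with an auxiliary space transfer~\cite{Xu}.

Section~\ref{Sec:Model} describes the problem and its discretization, and Section~\ref{Sec:Schwarz} the form of the preconditioner.
Its components are specified in Section~\ref{Sec:DD}.
The upper and lower bounds are proved in Section~\ref{Sec:Convergence}.
Section~\ref{Sec:Universal} constructs the coarse space and the interface functions, Section~\ref{Sec:Applications} treats particular elements, and Section~\ref{Sec:Conclusion} lists some remaining questions.

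\section{$2m$th-order elliptic problems}
\label{Sec:Model}
This section fixes the model problem and collects estimates that are uniform in the coefficient.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain.
Let $\cT_H$ and its refinement $\cT_h$ be face-to-face, shape-regular, quasi-uniform meshes of closed simplices or parallelotopes, with sizes $h\le H$.
The coefficient $\alpha$ equals an arbitrary constant $\alpha_K>0$ on each $K\in\cT_H$.
Given $f\in L^2(\Omega)$, we seek $u\in H_0^m(\Omega)$ with
\[
\int_\Omega\alpha\,\nabla^mu:\nabla^mv\,dx=\int_\Omega fv\,dx\qquad\forall v\in H_0^m(\Omega).
\]
Generic constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$, $\approx$, and $O(\cdot)$, are independent of $h$, $H$, $\delta$, $L$, and $\alpha$.
They may depend on $m$, $d$, $\Omega$, the mesh regularity, and the constants in the assumptions.
Supports are closed subsets of $\R^d$.

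\subsection{Finite element discretizations}
Fix an integer $s>m$, and let $H^s(\cT_h)$ be the space of elementwise $H^s$ functions.
Write $\alpha_T=\alpha|_T$ for $T\in\cT_h$.
For a $(d-1)$-dimensional face $F$ of $\cT_h$, let $\alpha_F$ be the minimum of $\alpha_T$ over the one or two adjacent elements.
Let $[\![\cdot]\!]$ be the jump across $F$, or the trace if $F\subset\partial\Omega$.
For a union $G$ of elements, set
\begin{equation}
\label{norm}
\|v\|_{h,G}^2=\sum_{T\subset G}\alpha_T\sum_{i=m}^{s}h^{2(i-m)}|v|_{H^i(T)}^2
+\sum_{F}\alpha_F\sum_{i=0}^{m-1}h^{2(i-m)+1}\|[\![\nabla^iv]\!]\|_{L^2(F)}^2,
\end{equation}
where $F$ runs over the faces all of whose adjacent elements lie in $G$.
We also set
\[
\|v\|_{\alpha,G}^2=\int_G\alpha v^2\,dx,\qquad
\cE_\ell(v;G)=\|v\|_{h,G}^2+\ell^{-2m}\|v\|_{\alpha,G}^2\quad(\ell>0).
\]
The associated bilinear forms are $(\cdot,\cdot)_{h,G}$ and $(\cdot,\cdot)_{\alpha,G}$, and $G$ is omitted when it is the whole domain.
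For piecewise polynomials of bounded degree, the terms with $i>m$ in~\eqref{norm} are dominated by those with $i=m$.

The discrete problem is posed on a space $S_h$ of piecewise polynomials of bounded degree on $\cT_h$, with a symmetric bilinear form $a_h$.

\begin{assumption}
\label{Ass:FEM}
The discretization has the following properties.
\begin{itemize}
\item[(a)] $a_h(u,u)\approx\|u\|_h^2$ for $u\in S_h$.
\item[(b)] $S_h$ has a basis $\{\varphi_\nu\}$ with $\diam\supp\varphi_\nu\lesssim h$ and
$\|\sum_\nu c_\nu\varphi_\nu\|_{L^2(T)}^2\approx\sum_\nu c_\nu^2\|\varphi_\nu\|_{L^2(T)}^2$ for all $T\in\cT_h$ and all coefficients $c_\nu$.
\item[(c)] There is a linear projection $I_h$ of $H^s(\cT_h)$ onto $S_h$ such that $\supp I_hv$ lies within distance $c_0h$ of $\supp v$, for a constant $c_0$, and
\begin{equation}
\label{Ih}
\|I_hv\|_h+h^{-m}\|v-I_hv\|_\alpha\lesssim\|v\|_h
\end{equation}
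whenever $v\in H_0^s(\Omega)$, or $v=\chi u$ with $\chi\in C^\infty(\R^d)$ and $u\in S_h$.
\end{itemize}
\end{assumption}

These hypotheses differ from those in~\cite{Park}, where the norm is left abstract and an enriching operator and a stable local splitting are assumed.
We fix the norm and derive both.
Section~\ref{Sec:Applications} verifies Assumption~\ref{Ass:FEM}, for every $\alpha$, for all four discretizations considered in~\cite{Park}.

By (b), only $O(1)$ basis functions are nonzero on an element, and $\supp\varphi_\nu\subset\supp u$ whenever $\varphi_\nu$ occurs in the expansion of $u$.
Functions with disjoint supports are orthogonal in $(\cdot,\cdot)_h$.
If each element meets the supports of $O(1)$ functions $v_i$, then $\|\sum_iv_i\|_h^2\lesssim\sum_i\|v_i\|_h^2$, and likewise for $\|\cdot\|_\alpha$.
We refer to this as \emph{finite overlap}.
Since $\alpha_F\le\alpha_T$ for $F\subset\partial T$, the trace and inverse inequalities give
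\begin{equation}
\label{inverse}
\|v\|_h^2\lesssim\sum_{T\in\cT_h}\alpha_T\sum_{i=0}^sh^{2(i-m)}|v|_{H^i(T)}^2,
\qquad \|u\|_h\lesssim h^{-m}\|u\|_\alpha
\end{equation}
for $v\in H^s(\cT_h)$ and $u\in S_h$.

\subsection{Weighted estimates}
We compare discrete functions with smooth ones on each coarse element separately, so that no ratio of coefficient values appears.
The following lemma is proved in Appendix~\ref{App}.

\begin{lemma}
\label{Lem:enrich}
For $v\in H^s(\cT_h)$ and $K\in\cT_H$, there is $\tv\in H^m(K)$ with
\[
\alpha_K\Big(|\tv|_{H^m(K)}^2+\sum_{T\subset K}\sum_{i=0}^{m-1}h^{2(i-m)}|v-\tv|_{H^i(T)}^2\Big)\lesssim\|v\|_{h,K}^2.
\]
If $\alpha\equiv1$, the same estimate holds on the whole domain for a function $\tv=E_hv\in H_0^m(\Omega)$.
\end{lemma}

Let $h\lesssim\ell\le H$.
Lemma~\ref{Lem:enrich} and the interpolation inequality $\ell^i|g|_{H^i(K)}\lesssim\|g\|_{L^2(K)}+\ell^m|g|_{H^m(K)}$ yield
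\begin{equation}
\label{intermediate}
\alpha_K\ell^{2(i-m)}\Big(|\tv|_{H^i(K)}^2+\sum_{T\subset K}|v|_{H^i(T)}^2\Big)\lesssim\cE_\ell(v;K),\qquad0\le i\le m.
\end{equation}
Next, let $K$ be divided into convex shape-regular cells of diameter $\approx\ell$, and let $\pi$ be the cellwise $L^2$-projection onto the space $\PP_{m-1}$ of polynomials of degree at most $m-1$.
If $\pi v=0$, then $v=(I-\pi)(v-\tv)+(I-\pi)\tv$, and the Bramble--Hilbert lemma gives
\begin{equation}
\label{Poincare}
\|v\|_{\alpha,K}\lesssim\ell^m\|v\|_{h,K}.
\end{equation}

Fix $\chi_*\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and put $\chi_z^\ell(x)=\chi_*(x/\ell-z)$ for $z\in\mathbb Z^d$.

\begin{lemma}
\label{Lem:cutoff}
Let Assumption~\ref{Ass:FEM} hold, $h\lesssim\ell\le H$, and $u\in S_h$.
Let $\chi\in C^\infty(\R^d)$ satisfy $|\nabla^i\chi|\lesssim\ell^{-i}$ for $0\le i\le s$, and let $G$ be a union of elements that includes all those meeting $\supp\chi$.
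Then
\begin{equation}
\label{product}
\|\chi u\|_h^2\lesssim\|u\|_{h,G}^2+\sum_{T:\,\nabla\chi|_T\not\equiv0}\alpha_T\sum_{i=0}^{m-1}\ell^{2(i-m)}|u|_{H^i(T)}^2.
\end{equation}
If $G$ is a union of coarse elements, then $\cE_\ell(I_h(\chi u))\lesssim\cE_\ell(u;G)$.
Moreover,
\begin{equation}
\label{pou}
\sum_{z\in\mathbb Z^d}\cE_\ell(I_h(\chi_z^\ell u))\lesssim\cE_\ell(u).
\end{equation}
\end{lemma}
\begin{proof}
For $m\le i\le s$, the Leibniz rule bounds $h^{i-m}|\chi u|_{H^i(T)}$ by a sum of terms $h^{i-m}\ell^{n-i}|u|_{H^n(T)}$ with $n\le i$.
For $n\ge m$ the factor is $\lesssim h^{n-m}$.
For $n<m$ it is $\lesssim\ell^{n-m}$, and the term is absent if $\chi$ is constant on $T$.
On a face, $h^i|[\![\nabla^i(\chi u)]\!]|\lesssim\sum_{n\le i}h^n|[\![\nabla^nu]\!]|$, and the left-hand side vanishes unless the adjacent elements lie in $G$.
This proves~\eqref{product}.
By~\eqref{Ih}, $\cE_\ell(I_h(\chi u))\lesssim\cE_\ell(\chi u)$.
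The other two assertions now follow from~\eqref{product} and~\eqref{intermediate}.
For~\eqref{pou}, take the smallest $G$ for each $z$ and note that an element meets $O(1)$ of the sets $\supp\chi_z^\ell$.
\end{proof}

\section{Overlapping Schwarz preconditioners}
\label{Sec:Schwarz}
We recall the additive Schwarz theory in the form needed here.
Functions in $S_h$ are identified with their coefficient vectors in the basis $\{\varphi_\nu\}$, and $A$ is the matrix of $a_h$.
Let $V_0,\dots,V_N$ be subspaces whose sum is $S_h$, with inclusions $R_k^T$, and let $A_k=R_kAR_k^T$.
For a matrix $Z$ with columns in $S_h$, define
\begin{equation}
\label{prec}
M^{-1}=\sum_{k=0}^NR_k^TA_k^{-1}R_k+ZZ^T.
\end{equation}
The last term corresponds to one more space, with prolongation $Z$ and the Euclidean norm $|\cdot|$.
The additive Schwarz identity~\cite[Lemma~2.5]{TW} thus reads
\begin{equation}
\label{identity}
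u^TMu=\min\Big\{\sum_{k=0}^Na_h(u_k,u_k)+|c|^2:\ u=\sum_{k=0}^Nu_k+Zc,\ u_k\in V_k\Big\}.
\end{equation}
Together with Assumption~\ref{Ass:FEM}(a), it has the following consequence.

\begin{lemma}
\label{Lem:ASM}
Suppose that each $u\in S_h$ has a splitting as in~\eqref{identity} with $\sum_k\|u_k\|_h^2+|c|^2\le C_0^2\|u\|_h^2$, and that all splittings satisfy $\|u\|_h^2\lesssim\sum_k\|u_k\|_h^2+|c|^2$.
Then $\kappa(M^{-1}A)\lesssim C_0^2$.
\end{lemma}

\section{Domain decomposition with interface corrections}
\label{Sec:DD}
This section specifies the three components of~\eqref{prec}.
Assumption~\ref{Ass:FEM} is in force from here through Section~\ref{Sec:Universal}.

\subsection{Local spaces}
Let $D_1,\dots,D_N$ be disjoint open sets whose closures cover $\overline\Omega$, and let $D_k\subset\Omega_k\subset\Omega$.
Each $D_k$ and $\Omega_k$ is the interior of a nonempty union of fine elements.
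Put
\[
V_k=\{u\in S_h:\supp u\subset\overline\Omega_k\},\qquad
\Gamma=\bigcup_{k=1}^N\partial D_k,\qquad
\Gamma_t=\{x\in\R^d:\dist(x,\Gamma)<t\}.
\]

\begin{assumption}
\label{Ass:local}
There is $\delta$ with $h\lesssim\delta\le H$ such that the following hold.
\begin{itemize}
\item[(a)] $\Omega_k\supset\{x\in\Omega:\dist(x,D_k)<\delta\}$ and $\diam\Omega_k\lesssim H$. A ball of radius $H$ meets $O(1)$ of the sets $\Omega_k$.
\item[(b)] Each $\varphi_\nu$ belongs to some $V_k$, $1\le k\le N$.
\item[(c)] $|\Gamma_t\cap B|\lesssim(t/r)|B|$ for all $t>0$ and all balls $B$ of radius $r\le H$.
\end{itemize}
\end{assumption}

Condition (c) holds if the $D_k$ are made of coarse elements, because $\Gamma$ then lies locally in $O(1)$ hyperplanes.
In general, $\Gamma$ need not follow the jumps of $\alpha$.
By covering, (c) extends to cubes of side at most $H$, and
\begin{equation}
\label{volume}
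N\approx H^{-d},\qquad|\Gamma_t|\lesssim t/H\quad\text{for }t\lesssim H.
\end{equation}
We need the small overlap estimate of~\cite{DW} on scales smaller than $H$.

\begin{lemma}
\label{Lem:strip}
Under Assumption~\ref{Ass:local}, for $K\in\cT_H$, $t>0$, $0<\ell\le H$, and $g\in H^1(K)$,
\[
\|g\|_{L^2(K\cap\Gamma_t)}^2\lesssim\frac t\ell\big(\|g\|_{L^2(K)}^2+\ell^2|g|_{H^1(K)}^2\big).
\]
\end{lemma}
\begin{proof}
Extend $g$ so that $\|g\|_{L^2(\R^d)}\lesssim\|g\|_{L^2(K)}$ and $|g|_{H^1(\R^d)}\lesssim|g|_{H^1(K)}+H^{-1}\|g\|_{L^2(K)}$.
Let $g_n$ be its piecewise average on the dyadic cubes of side $2^{-n}\ell$.
Then $\|g-g_n\|_{L^2(\R^d)}\lesssim2^{-n}\ell|g|_{H^1(\R^d)}$.
By (c), a function $q$ that is constant on these cubes satisfies $\|q\|_{L^2(\Gamma_t)}^2\lesssim(2^nt/\ell)\|q\|_{L^2(\R^d)}^2$.
Applying this to each term of $g=g_0+\sum_{n\ge1}(g_n-g_{n-1})$ gives
\[
\|g\|_{L^2(\Gamma_t)}\lesssim(t/\ell)^{1/2}\Big(\|g\|_{L^2(\R^d)}+\sum_{n\ge1}2^{-n/2}\ell|g|_{H^1(\R^d)}\Big).\qedhere
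\]
\end{proof}

\begin{lemma}
\label{Lem:local}
Let Assumption~\ref{Ass:local} hold and $h\le\ell\le H$.
Each $w\in S_h$ can be written as $w=\sum_{k=1}^Nw_k$ with $w_k\in V_k$ and
\[
\sum_{k=1}^N\|w_k\|_h^2\lesssim\big(1+(\ell/\delta)^{2m-1}\big)\cE_\ell(w).
\]
\end{lemma}
\begin{proof}
Replacing $\delta$ by $\min\{\delta,\ell\}$, we may assume $\delta\le\ell$.
Fix a constant $C$ and let $i<m$.
On each $K$, apply Lemma~\ref{Lem:strip} to the derivatives of order $i$ of the function $\widetilde w$ from Lemma~\ref{Lem:enrich}.
With~\eqref{intermediate}, this gives
\begin{equation}
\label{layer}
\delta^{2(i-m)}\sum_{T\subset\Gamma_{C\delta}}\alpha_T|w|_{H^i(T)}^2
\lesssim\delta^{2(i-m)}\Big(h^{2(m-i)}+\frac\delta\ell\,\ell^{2(m-i)}\Big)\cE_\ell(w)
\lesssim\Big(\frac\ell\delta\Big)^{2m-1}\cE_\ell(w).
\end{equation}

Partition $\R^d$ by assigning each point to the nearest $D_k$, with ties going to the smallest index.
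Mollify the indicator functions of the parts with a nonnegative kernel of radius $\delta/4$.
The resulting functions $\theta_k$ sum to one and satisfy $|\nabla^i\theta_k|\lesssim\delta^{-i}$.
In $\overline\Omega$, the support of $\theta_k$ lies within $\delta/2$ of $D_k$, and that of $\nabla\theta_k$ lies in $\Gamma_\delta$.
The functions $v_k=I_h(\theta_kw)$ sum to $w$.
By~\eqref{Ih}, \eqref{product} on the scale $\delta$, and~\eqref{layer},
\begin{equation}
\label{vk}
\sum_k\big(\|v_k\|_h^2+h^{-2m}\|v_k-\theta_kw\|_\alpha^2\big)\lesssim(\ell/\delta)^{2m-1}\cE_\ell(w).
\end{equation}
If $\delta>2c_0h$, then $v_k\in V_k$ and we take $w_k=v_k$.

Otherwise $\delta\approx h$.
Write $v_k=\sum_\nu c_{k\nu}\varphi_\nu$, and let $J$ be the set of pairs $(k,\nu)$ with $c_{k\nu}\ne0$ and $\varphi_\nu\notin V_k$.
For such a pair, $\supp\varphi_\nu$ lies within $O(h)$ of $D_k$ and is not contained in $\overline D_k$.
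Hence it lies in $\Gamma_{C\delta}$ for a suitable $C$.
By~\eqref{inverse}, Assumption~\ref{Ass:FEM}(b), \eqref{vk}, and~\eqref{layer} with $i=0$,
\[
\sum_{(k,\nu)\in J}\|c_{k\nu}\varphi_\nu\|_h^2\lesssim h^{-2m}\sum_k\sum_{T\subset\Gamma_{C\delta}}\|v_k\|_{\alpha,T}^2\lesssim(\ell/\delta)^{2m-1}\cE_\ell(w).
\]
Move each of these terms from $v_k$ to a local space that contains it.
The moved terms have finite overlap, so the resulting functions $w_k$ satisfy the estimate.
\end{proof}

\subsection{Coarse space}
Only one approximation property of the coarse space is used.

\begin{assumption}
\label{Ass:coarse}
The space $V_0\subset S_h$ has dimension $O(N)$, and for each $u\in S_h$ there is $u_0\in V_0$ with $\cE_H(u-u_0)\lesssim\|u\|_h^2$.
\end{assumption}

For $\alpha\equiv1$ and under the hypotheses of~\cite[Theorem~5.2]{Park}, the prolongation to $S_h$ of Park's coarse space has this property; these are the estimates (5.9a) and (5.9c) of that paper.
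Proposition~\ref{Prop:coarse} provides such a space for every $\alpha$.

\subsection{Interface correction}
Put $H_j=2^{-j}H$.
An integer $L\ge0$ is \emph{admissible} if $L=0$ or $H_L\ge c_*h$, where the constant $c_*\ge1$ is fixed in Lemma~\ref{Lem:bubble}.
Define
\begin{equation}
\label{radii}
r_j=\min\{j+1,\,L-j\},\qquad0\le j<L,
\end{equation}
and note that $r_jH_j\le H$.

\begin{assumption}
\label{Ass:family}
For $\lambda$ in a disjoint union $\Lambda_0\cup\dots\cup\Lambda_{L-1}$, we are given functions $\psi_\lambda\in S_h$ and closed balls $U_\lambda\supset\supp\psi_\lambda$, with centers $x_\lambda\in\Omega$, such that the following hold.
\begin{itemize}
\item[(a)] For $\lambda\in\Lambda_j$, the radius of $U_\lambda$ is $O(r_jH_j)$. A ball of radius $H_j$ contains $x_\lambda$ for $O(1)$ indices $\lambda\in\Lambda_j$.
\item[(b)] $\|\sum_\lambda c_\lambda\psi_\lambda\|_h\lesssim|c|$ for every vector $c$.
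\item[(c)] For each $v\in S_h$ there is $c$ with $|c|^2+\cE_{H_L}(v-\sum_\lambda c_\lambda\psi_\lambda)\lesssim\cE_H(v)$.
\end{itemize}
\end{assumption}

For $L=0$ the empty family qualifies.
For admissible $L\ge1$, a family is constructed in Proposition~\ref{Prop:family}.
Let $Z_L$ be the matrix whose columns are the $\psi_\lambda$ with $U_\lambda\cap\Gamma\ne\emptyset$, and let $M_L^{-1}$ be~\eqref{prec} with $Z=Z_L$.
The other $\psi_\lambda$ appear only in the analysis.

\section{Convergence analysis}
\label{Sec:Convergence}
We first bound the condition number of $M_L^{-1}A$ and the size of $Z_L$, and then prove a matching lower bound.

\begin{theorem}
\label{Thm:main}
Let $m\ge1$ and $d\ge2$, and let $\alpha>0$ be constant on each element of $\cT_H$.
Suppose that Assumptions~\ref{Ass:FEM} and~\ref{Ass:local} hold and that $L$ is admissible.
Then there exist $V_0$ and $\{\psi_\lambda\}$ satisfying Assumptions~\ref{Ass:coarse} and~\ref{Ass:family}.
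For any such choice,
\begin{equation}
\label{main}
\kappa(M_L^{-1}A)\lesssim1+\left(\frac{H}{2^L\delta}\right)^{2m-1},
\end{equation}
and $Z_L$ has $O(2^{(d-1)L}N)$ columns and $O(h^{-d})$ nonzero entries.
In particular, if $L$ is the largest admissible integer with $H_L\ge\delta$, then
\[
\kappa(M_L^{-1}A)\lesssim1
\]
and $Z_L$ has $O((H/\delta)^{d-1}N)$ columns.
All constants are independent of $h$, $H$, $\delta$, $L$, and $\alpha$.
\end{theorem}
\begin{proof}
Existence is the content of Propositions~\ref{Prop:coarse} and~\ref{Prop:family}.
The second hypothesis of Lemma~\ref{Lem:ASM} follows from Assumption~\ref{Ass:family}(b) and the finite overlap of the subdomains.

For the first hypothesis, let $u\in S_h$.
Choose $u_0$ by Assumption~\ref{Ass:coarse} and apply Assumption~\ref{Ass:family}(c) to $u-u_0$.
This gives
\[
u=u_0+\sum_\lambda c_\lambda\psi_\lambda+w,\qquad
\|u_0\|_h^2+|c|^2+\cE_{H_L}(w)\lesssim\|u\|_h^2.
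\]
Split $w=\sum_kw_k$ by Lemma~\ref{Lem:local} with $\ell=H_L$.
A ball $U_\lambda$ that misses $\Gamma$ is connected and meets $\Omega$, so it lies in exactly one $D_k$.
Therefore
\[
u_k=w_k+\sum_{\lambda:\,U_\lambda\subset D_k}c_\lambda\psi_\lambda\in V_k,\qquad1\le k\le N,
\]
and $u=\sum_{k=0}^Nu_k+Z_Lc'$, where $c'$ consists of the remaining entries of $c$.
Using Assumption~\ref{Ass:family}(b) once for each $k$, we obtain
\[
\sum_{k=0}^N\|u_k\|_h^2+|c'|^2\lesssim\|u_0\|_h^2+|c|^2+\sum_{k=1}^N\|w_k\|_h^2\lesssim\big(1+(H_L/\delta)^{2m-1}\big)\|u\|_h^2.
\]
This proves~\eqref{main}.

Let $n_j$ be the number of columns with index in $\Lambda_j$.
The corresponding balls $B(x_\lambda,H_j)$ have bounded overlap and lie in $\Gamma_{Cr_jH_j}$.
By~\eqref{volume},
\[
n_j\lesssim r_j2^{-j}H_j^{-d}\approx r_j2^{(d-1)j}N.
\]
Each of these columns has $O((r_jH_j/h)^d)$ nonzero entries.
The two bounds on $r_j$ in~\eqref{radii} give, respectively,
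\begin{align*}
\sum_{j<L}n_j&\lesssim N\sum_{j<L}(L-j)2^{(d-1)j}\lesssim2^{(d-1)L}N,\\
\sum_{j<L}n_j(r_jH_j/h)^d&\lesssim h^{-d}\sum_{j\ge0}(j+1)^{d+1}2^{-j}\lesssim h^{-d}.
\end{align*}
For the last assertion, the maximality of $L$ implies $H_{L+1}<\max\{\delta,c_*h\}\lesssim\delta$, so that $H_L\approx\delta$.
\end{proof}

\begin{remark}
For $L\ge1$, the term $Z_LZ_L^T$ is a multilevel correction.
The bound~\eqref{main} also holds for the ordinary two-level method with an exact solve on $V_0+\operatorname{range}Z_L$: take $u_0+Z_Lc'$ as the coarse component in the proof.
Theorem~\ref{Thm:main} shows that this larger solve is not needed.
\end{remark}

Write $M_{\rm loc}^{-1}=\sum_{k=1}^NR_k^TA_k^{-1}R_k$ for the one-level preconditioner.
The next theorem extends Brenner's lower bound~\cite{Brenner00} to all orders and to arbitrary corrections of a given rank.

\begin{theorem}
\label{Thm:lower}
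Let Assumptions~\ref{Ass:FEM} and~\ref{Ass:local} hold with $\alpha\equiv1$ and $N\ge2$.
Suppose that the $D_k$ are the interiors of the elements of $\cT_H$ and that $\Omega_k$ lies within distance $O(\delta)$ of $D_k$.
Then, uniformly in $n\ge1$, every symmetric positive semidefinite matrix $X$ of rank at most $nN$ satisfies
\[
\kappa\big((M_{\rm loc}^{-1}+X)A\big)\gtrsim1+\left(\frac{H}{n^{1/(d-1)}\delta}\right)^{2m-1}.
\]
\end{theorem}
\begin{proof}
Extend all functions by zero outside $\Omega$.
We first show that
\begin{equation}
\label{Friedrichs}
\|u_k\|_{L^2(\Gamma_\delta)}\lesssim\delta^m\|u_k\|_h,\qquad u_k\in V_k,\quad1\le k\le N.
\end{equation}
The set $\Gamma_\delta\cap\overline\Omega_k$ lies within $O(\delta)$ of the boundary of the convex set $D_k$.
It can therefore be covered, with bounded overlap, by balls $B$ of radius $C\delta$, each containing a ball $B'$ of radius $\delta$ that misses $\overline\Omega_k$.
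For $g=E_hu_k\in H^m(\R^d)$, the Bramble--Hilbert lemma and the equivalence of norms on $\PP_{m-1}$ give
\[
\|g\|_{L^2(B)}\lesssim\|g\|_{L^2(B')}+\delta^m|g|_{H^m(B)}=\|g-u_k\|_{L^2(B')}+\delta^m|g|_{H^m(B)}.
\]
Summing the squares and using Lemma~\ref{Lem:enrich} and $h\lesssim\delta$ proves~\eqref{Friedrichs}.
By finite overlap and~\eqref{identity},
\begin{equation}
\label{Mloc}
u^TM_{\rm loc}u\gtrsim\delta^{-2m}\|u\|_{L^2(\Gamma_\delta)}^2,\qquad u\in S_h.
\end{equation}

The mesh $\cT_H$ has at least $N/2$ interior faces.
By shape regularity, their barycenters are the centers of disjoint balls in $\Omega$ of radius $\approx H$.
Put $\ell=\varepsilon Hn^{-1/(d-1)}$ with a small constant $\varepsilon$.
Each of these balls contains $\gtrsim\varepsilon^{1-d}n$ disjoint balls of radius $2\ell$ centered on the face.
Fix $\varepsilon$ so that we obtain more than $nN$ balls $B(y_i,2\ell)$ in total.
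We may assume $\ell\ge C_1\delta$ for a large constant $C_1$, since otherwise the claim follows from $\kappa\ge1$.

Take $\eta\in C_c^\infty(B(0,2))$ equal to one on $B(0,1)$, and set $g=\sum_ic_i\eta((\cdot-y_i)/\ell)$ and $u=I_hg$.
By~\eqref{Ih} and scaling,
\[
\|u\|_h^2+h^{-2m}\|u-g\|_{L^2(\Omega)}^2\lesssim\ell^{d-2m}|c|^2,\qquad
\|g\|_{L^2(\Gamma_\delta)}^2\gtrsim\delta\ell^{d-1}|c|^2.
\]
Since $h^{2m}\ell^{d-2m}\lesssim C_1^{1-2m}\delta\ell^{d-1}$, a large $C_1$ ensures $\|u\|_{L^2(\Gamma_\delta)}^2\gtrsim\delta\ell^{d-1}|c|^2$.
These functions $u$ thus form a space of dimension greater than $nN$, on which~\eqref{Mloc} gives
\[
u^TM_{\rm loc}u\gtrsim(\ell/\delta)^{2m-1}u^TAu.
\]
By the min--max principle, more than $nN$ eigenvalues of $A^{1/2}M_{\rm loc}^{-1}A^{1/2}$ are $\lesssim(\delta/\ell)^{2m-1}$.
The span of their eigenvectors contains a nonzero vector in the kernel of $A^{1/2}XA^{1/2}$.
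Hence the smallest eigenvalue of $(M_{\rm loc}^{-1}+X)A$ is $\lesssim(\delta/\ell)^{2m-1}$.
The largest is at least one, because $M_{\rm loc}^{-1}A$ is a nonzero sum of $a_h$-orthogonal projections and $X$ is positive semidefinite.
\end{proof}

In the setting of Theorem~\ref{Thm:lower}, the choice $X=R_0^TA_0^{-1}R_0+Z_LZ_L^T$ shows that the two sides of~\eqref{main} are comparable for every admissible $L$.
The choice $n\approx1$ shows that no coarse space of dimension $O(N)$ improves~\eqref{Park}.
Finally, a uniformly bounded condition number requires $\operatorname{rank}X\gtrsim(H/\delta)^{d-1}N$ once $H/\delta$ is large, and Theorem~\ref{Thm:main} attains this order.

\section{Universal construction of coarse spaces and interface functions}
\label{Sec:Universal}
We now construct $V_0$ and $\{\psi_\lambda\}$.
The constructions are universal in the sense of~\cite{Park}: the same procedure serves every $m$ and every discretization that satisfies Assumption~\ref{Ass:FEM}.

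\subsection{Coarse space}
Park's space consists of partition of unity functions multiplied by polynomials.
We replace the polynomials by local functions of minimal energy with prescribed moments.

For each $z$ such that $\supp\chi_z^H$ meets $\overline\Omega$, let $\omega_z$ be the union of the coarse elements meeting this support.
Let $S_z=S_h|_{\omega_z}$, and let $S_z^0$ be the subspace of functions that are $L^2$-orthogonal to $\PP_{m-1}$ on each coarse element of $\omega_z$.
Define
\[
W_z=\{w\in S_z:(w,y)_{h,\omega_z}=0\ \ \forall y\in S_z^0\},\qquad
V_0=\sum_zI_h(\chi_z^HW_z).
\]

\begin{proposition}
\label{Prop:coarse}
If $N\approx H^{-d}$, then $V_0$ satisfies Assumption~\ref{Ass:coarse}.
\end{proposition}
\begin{proof}
By~\eqref{Poincare}, $\cE_H(y;\omega_z)\lesssim\|y\|_{h,\omega_z}^2$ for $y\in S_z^0$.
The form $(\cdot,\cdot)_{h,\omega_z}$ is therefore definite on $S_z^0$, and $S_z=W_z\oplus S_z^0$.
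As $S_z^0$ is defined by $O(1)$ constraints, $\dim W_z\lesssim1$ and $\dim V_0\lesssim H^{-d}$.

Given $u\in S_h$, write $u|_{\omega_z}=w_z+y_z$ according to this direct sum.
Orthogonality gives $\|y_z\|_{h,\omega_z}\le\|u\|_{h,\omega_z}$.
With $u_0=\sum_zI_h(\chi_z^Hw_z)$ we have $u-u_0=\sum_zI_h(\chi_z^Hy_z)$.
By finite overlap and Lemma~\ref{Lem:cutoff},
\[
\cE_H(u-u_0)\lesssim\sum_z\cE_H(y_z;\omega_z)\lesssim\sum_z\|u\|_{h,\omega_z}^2\lesssim\|u\|_h^2.\qedhere
\]
\end{proof}

\subsection{Interface functions}
Let $\cC_j$ be obtained from $\cT_H$ by $j$ uniform refinements, dyadic for parallelotopes and of Freudenthal type for simplices.
Its cells are convex and shape-regular with diameter $\approx H_j$, and they need not be aligned with $\cT_h$.
Let $P_j$ be the space of cellwise $\PP_{m-1}$ functions on $\cC_j$, with $P_{-1}=\{0\}$.
The $L^2$-projection $\pi_j$ onto $P_j$ is also orthogonal in $(\cdot,\cdot)_\alpha$.
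Put $Y_j=\{y\in S_h:\pi_jy=0\}$.
These spaces decrease with $j$, and by~\eqref{Poincare},
\begin{equation}
\label{Yj}
\|y\|_\alpha\lesssim H_j^m\|y\|_h,\qquad y\in Y_j,\quad j\ge0,\quad H_j\ge h.
\end{equation}

\begin{lemma}
\label{Lem:bubble}
There is a constant $c_*\ge1$ with the following property.
If $H_j\ge c_*h$, there is a linear map $B_j\colon P_j\to S_h$ such that
\[
\pi_jB_jq=q,\qquad\supp B_jq\subset\supp q,\qquad\|B_jq\|_h\lesssim H_j^{-m}\|q\|_\alpha.
\]
\end{lemma}
\begin{proof}
In a cell $Q\in\cC_j$, take a ball $B(x,3\rho)\subset Q$ with $\rho\approx H_j$.
Take a smooth $\eta\ge0$ supported in $B(x,2\rho)$, with $\eta=1$ on $B(x,\rho)$ and $|\nabla^i\eta|\lesssim H_j^{-i}$.
For $q\in P_j$ supported in $Q$, the equivalence of norms on polynomials gives $(\eta q,q)_\alpha\gtrsim\|q\|_\alpha^2$ and $\|\eta q\|_h\lesssim H_j^{-m}\|q\|_\alpha$.
By~\eqref{Ih},
\[
\|I_h(\eta q)\|_h\lesssim H_j^{-m}\|q\|_\alpha,\qquad
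(I_h(\eta q),q)_\alpha\ge\big(c-C(h/H_j)^m\big)\|q\|_\alpha^2.
\]
For large $c_*$, the function $I_h(\eta q)$ is supported in the interior of $Q$, and the map $G_Q\colon q\mapsto\pi_jI_h(\eta q)$ has a uniformly bounded inverse on $\PP_{m-1}(Q)$.
Set $B_jq=I_h(\eta G_Q^{-1}q)$ and extend linearly.
The contributions of different cells have disjoint supports.
\end{proof}

Let $L\ge1$ be admissible and $0\le j<L$.
As for Alpert's multiwavelets~\cite{Alpert}, choose an $(\cdot,\cdot)_\alpha$-orthonormal basis $\{q_\lambda\}_{\lambda\in\Lambda_j}$ of $P_j\ominus P_{j-1}$ such that each $q_\lambda$ is supported in one cell $Q_\lambda\in\cC_{\max\{j-1,0\}}$.
Let $U_\lambda$ be the closed ball of radius $r_j\diam Q_\lambda$ about the barycenter $x_\lambda$ of $Q_\lambda$.
Define
\begin{equation}
\label{psi}
\psi_\lambda=\operatorname*{arg\,min}\big\{\|v\|_h:\ v\in S_h,\ \pi_jv=H_j^mq_\lambda,\ \supp v\subset U_\lambda\big\}.
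\end{equation}
The function $b_\lambda=H_j^mB_jq_\lambda$ is feasible, so $\psi_\lambda$ is well defined.
The problems~\eqref{psi} are independent of each other, and each has $O((H/h)^d)$ unknowns.
By the count in the proof of Theorem~\ref{Thm:main}, those needed for $Z_L$ have $O(h^{-d})$ unknowns in total.

In the rest of this subsection, orthogonality refers to $(\cdot,\cdot)_h$ on $S_h$.
Let $\hpsi_\lambda$ be the minimizer in~\eqref{psi} without the support condition.
It is the orthogonal projection of $b_\lambda$ onto $Y_j^\perp$.

\begin{lemma}
\label{Lem:decay}
There is a constant $\gamma\in(0,1)$ such that, with $\varepsilon_j=r_j^{d/2}\gamma^{r_j}$,
\[
\Big\|\sum_{\lambda\in\Lambda_j}c_\lambda(\psi_\lambda-\hpsi_\lambda)\Big\|_h\lesssim\varepsilon_j|c|,\qquad c\in\R^{\Lambda_j}.
\]
\end{lemma}
\begin{proof}
We adapt the argument of~\cite{KPY}.
For $y\in Y_j$, put $y_z=(I-B_j\pi_j)I_h(\chi_z^{H_j}y)$.
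For a suitable constant $c_1$, this function belongs to the space $Y_{j,z}$ of functions in $Y_j$ supported in the ball $O_z=\overline{B(H_jz,c_1H_j)}$.
By Lemma~\ref{Lem:bubble}, \eqref{pou}, and~\eqref{Yj},
\begin{equation}
\label{Ysplit}
y=\sum_zy_z,\qquad\sum_z\|y_z\|_h^2\lesssim\cE_{H_j}(y)\lesssim\|y\|_h^2.
\end{equation}
Let $\cP$ be the sum of the orthogonal projections of $S_h$ onto the spaces $Y_{j,z}$.
It maps into $Y_j$ and vanishes on $Y_j^\perp$.
By~\eqref{Ysplit}, finite overlap, and the additive Schwarz identity, its spectrum on $Y_j$ lies between two positive constants.
Hence there are constants $\tau>0$ and $\gamma_0\in(0,1)$ such that $I-\tau\cP$ has norm at most $\gamma_0$ on $Y_j$.

The function $b^{(n)}=(I-\tau\cP)^nb_\lambda$ satisfies $\pi_jb^{(n)}=H_j^mq_\lambda$ and
\[
\|b^{(n)}-\hpsi_\lambda\|_h=\|(I-\tau\cP)^n(b_\lambda-\hpsi_\lambda)\|_h\le\gamma_0^n\|b_\lambda\|_h\lesssim\gamma_0^n.
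\]
Each application of $\cP$ enlarges a support by at most $2c_1H_j$.
Thus $b^{(n)}$ is feasible in~\eqref{psi} for $n=\lfloor(r_j-1)\diam Q_\lambda/(2c_1H_j)\rfloor$.
Every feasible $v$ satisfies $\|v\|_h^2=\|\hpsi_\lambda\|_h^2+\|v-\hpsi_\lambda\|_h^2$, so $\psi_\lambda$ is the feasible function closest to $\hpsi_\lambda$.
Consequently $e_\lambda=\psi_\lambda-\hpsi_\lambda\in Y_j$ satisfies $\|e_\lambda\|_h\lesssim\gamma^{r_j}$ for a constant $\gamma<1$.

Now split $y=\sum_\lambda c_\lambda e_\lambda$ by~\eqref{Ysplit}, and write $z\sim\lambda$ if $O_z$ meets $U_\lambda$.
Each $z$ is related to $O(r_j^d)$ indices $\lambda$.
Since $\hpsi_\lambda\perp Y_j$, we have $(e_\lambda,y_z)_h=(\psi_\lambda,y_z)_h=0$ unless $z\sim\lambda$.
Finite overlap and the Cauchy--Schwarz inequality give
\[
\|y\|_h^2=\sum_\lambda c_\lambda\Big(e_\lambda,\sum_{z\sim\lambda}y_z\Big)_h
\lesssim\gamma^{r_j}|c|\Big(\sum_\lambda\sum_{z\sim\lambda}\|y_z\|_h^2\Big)^{1/2}
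\lesssim\varepsilon_j|c|\,\|y\|_h.\qedhere
\]
\end{proof}

The errors $\varepsilon_j$ need not be small, since $r_0=r_{L-1}=1$.
However, each positive integer occurs at most twice among the $r_j$, so that
\begin{equation}
\label{summable}
\sum_{j<L}\varepsilon_j^2\le2\sum_{r\ge1}r^d\gamma^{2r}\lesssim1.
\end{equation}
This is enough, because localization preserves the moments exactly.

\begin{proposition}
\label{Prop:family}
For every admissible $L\ge1$, the family~\eqref{psi} satisfies Assumption~\ref{Ass:family}.
\end{proposition}
\begin{proof}
Property (a) holds by construction.
Given a vector $c$, let $c^j$ be its part with indices in $\Lambda_j$, and put $v_j=\sum_{\Lambda_j}c_\lambda\psi_\lambda$ and $\hv_j=\sum_{\Lambda_j}c_\lambda\hpsi_\lambda$.
Then $\hv_j\in Y_{j-1}\cap Y_j^\perp$, so the $\hv_j$ are mutually orthogonal.
Since $\hv_j$ is a projection of $\sum_{\Lambda_j}c_\lambda b_\lambda$, Lemma~\ref{Lem:bubble} gives $\|\hv_j\|_h\lesssim|c^j|$.
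By Lemma~\ref{Lem:decay} and~\eqref{summable},
\[
\Big\|\sum_jv_j\Big\|_h\lesssim\Big(\sum_j\|\hv_j\|_h^2\Big)^{1/2}+\sum_j\varepsilon_j|c^j|\lesssim|c|,
\]
which is (b).
For $j\ge1$, applying~\eqref{Yj} on level $j-1$ also gives
\begin{equation}
\label{Riesz}
|c^j|=H_j^{-m}\|\pi_j\hv_j\|_\alpha\le H_j^{-m}\|\hv_j\|_\alpha\lesssim\|\hv_j\|_h.
\end{equation}

To prove (c), start from $w_{-1}=v$ and define, for $j=0,\dots,L-1$,
\[
c_\lambda=H_j^{-m}(w_{j-1},q_\lambda)_\alpha\quad(\lambda\in\Lambda_j),\qquad w_j=w_{j-1}-v_j.
\]
We have $\pi_jv_j=\pi_j\hv_j=(\pi_j-\pi_{j-1})w_{j-1}$.
By induction, both $w_j$ and $w_{j-1}-\hv_j$ belong to $Y_j$.
On the first level, $|c^0|\le H^{-m}\|v\|_\alpha$, and (b) gives
\begin{equation}
\label{level0}
|c^0|^2+\|w_0\|_h^2\lesssim\cE_H(v).
\end{equation}
For $j\ge1$, put $\sigma_j=\|w_{j-1}-\hv_j\|_h$ and $t_j=\|\hv_j\|_h$.
Orthogonality gives $\sigma_j^2+t_j^2=\|w_{j-1}\|_h^2$.
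By Lemma~\ref{Lem:decay}, \eqref{Riesz}, and the Cauchy--Schwarz inequality,
\[
\|w_j\|_h^2\le(\sigma_j+C\varepsilon_jt_j)^2\le(1+2C^2\varepsilon_j^2)\big(\sigma_j^2+\tfrac12t_j^2\big).
\]
It follows that $\|w_j\|_h^2+\frac12t_j^2\le(1+2C^2\varepsilon_j^2)\|w_{j-1}\|_h^2$.
Iterating and using~\eqref{summable}, we find
\[
\|w_{L-1}\|_h^2+\frac12\sum_{j=1}^{L-1}t_j^2\le\exp\Big(2C^2\sum_j\varepsilon_j^2\Big)\|w_0\|_h^2\lesssim\cE_H(v).
\]
Together with~\eqref{Riesz} and~\eqref{level0}, this bounds $|c|^2$.
The remainder $v-\sum_\lambda c_\lambda\psi_\lambda=w_{L-1}$ lies in $Y_{L-1}$, so $\cE_{H_L}(w_{L-1})\lesssim\|w_{L-1}\|_h^2$ by~\eqref{Yj}.
\end{proof}

\subsection{Explicit interface functions for a constant coefficient}
When $\alpha\equiv1$, the minimization problems can be avoided by using splines supported inside the domain, as in~\cite{Oswald}.
Let $\beta\in W^{s,\infty}(\R^d)$ be the tensor-product cardinal B-spline of degree $s$.
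Set
\[
\beta_{j,z}(x)=H_j^{m-d/2}\beta(x/H_j-z),\qquad
\Lambda_j=\{(j,z):\supp\beta_{j,z}\subset\Omega\},\qquad
\psi_{j,z}=I_h\beta_{j,z}.
\]
Let $U_{j,z}$ be a ball of radius $CH_j$ about the center of $\supp\beta_{j,z}$ that contains $\supp\psi_{j,z}$.

We use the following standard facts~\cite[Chapters~4 and~12]{Schumaker}, with norms taken over $\R^d$.
A spline $g_j=\sum_zc^j_z\beta_{j,z}$ satisfies $\|g_j\|_{L^2}\approx H_j^m|c^j|$ and $|g_j|_{H^i}\lesssim H_j^{m-i}|c^j|$ for $i\le s$.
Each $\beta_{j,z}$ is a combination of B-splines of level $j+1$ with supports in its own.
There is a uniformly $L^2$-bounded quasi-interpolant $J_j$ onto the splines of level $j$ with $\|g-J_jg\|_{L^2}\lesssim H_j^{m+1}|g|_{H^{m+1}}$, and the coefficient of $\beta_{j,z}$ in $J_jg$ depends only on $g$ in $\supp\beta_{j,z}$.

\begin{proposition}
\label{Prop:spline}
If $\alpha\equiv1$ and $L\ge1$ is admissible, the functions $\psi_{j,z}$ satisfy Assumption~\ref{Ass:family}.
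\end{proposition}
\begin{proof}
Property (a) is immediate.
Let $g=\sum_{j<L}g_j\in H_0^s(\Omega)$, with coefficients indexed by the sets $\Lambda_j$.
For $j\le j'$, integration by parts gives
\[
|(\nabla^mg_j,\nabla^mg_{j'})_{L^2}|\lesssim|g_j|_{H^{m+1}}|g_{j'}|_{H^{m-1}}\lesssim2^{j-j'}|c^j||c^{j'}|,
\]
so $|g|_{H^m}\lesssim|c|$.
For $m<i\le s$, we have $h^{i-m}|g|_{H^i}\lesssim\sum_j(h/H_j)^{i-m}|c^j|\lesssim|c|$.
Hence $\|g\|_h\lesssim|c|$, and~\eqref{Ih} proves (b).

For (c), let $\tv=E_hv$, extended by zero.
Splitting its Fourier transform $\mathcal F\tv$ at $|\xi|=1/H_j$ gives
\[
\sum_jH_j^{-2m}\|\tv-J_j\tv\|_{L^2}^2\lesssim\int\sum_jH_j^{-2m}\min\{1,H_j|\xi|\}^{2m+2}|\mathcal F\tv|^2\,d\xi\lesssim|\tv|_{H^m}^2.
\]
Let $J_j^0$ be $J_j$ with the terms outside $\Lambda_j$ omitted, and put $\rho=\dist(\cdot,\partial\Omega)$.
The omitted terms depend only on $\tv$ in $\Omega\cap\{\rho\le CH_j\}$.
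Therefore
\[
\sum_jH_j^{-2m}\|(J_j-J_j^0)\tv\|_{L^2}^2\lesssim\int_\Omega\rho^{-2m}\tv^2\,dx\lesssim|\tv|_{H^m}^2,
\]
where the last step is Hardy's inequality for $H_0^m$ on a bounded Lipschitz domain~\cite[Section~1.4.4]{Grisvard}.
Take $g_0=J_0^0\tv$ and $g_j=(J_j^0-J_{j-1}^0)\tv$ for $1\le j<L$.
These are combinations of splines with indices in $\Lambda_j$, and their sum is $g=J_{L-1}^0\tv$.
The last two estimates and Lemma~\ref{Lem:enrich} yield
\[
|c|^2+H_L^{-2m}\|\tv-g\|_{L^2}^2\lesssim H^{-2m}\|\tv\|_{L^2}^2+|\tv|_{H^m}^2\lesssim\cE_H(v).
\]
By (b), $\|v-I_hg\|_h^2\lesssim\cE_H(v)$.
The required $L^2$-bound follows from $v-I_hg=(v-\tv)+(\tv-g)+(g-I_hg)$, Lemma~\ref{Lem:enrich}, \eqref{Ih}, and $h\le H_L$.
\end{proof}

\section{Applications}
\label{Sec:Applications}
It remains to check Assumption~\ref{Ass:FEM} for concrete discretizations.

The elements below are defined on rectangular grids, and their shape functions include $\PP_{m-1}$.
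Their degrees of freedom are nodal values $\partial^\mu v(x)$, with $\mu$ in a set $\mathcal M$ of multi-indices that is \emph{downward closed}: $\mu\in\mathcal M$ and $\mu'\le\mu$ imply $\mu'\in\mathcal M$.
In $S_h$ these values are single-valued and vanish at boundary nodes.
Assumption~\ref{Ass:FEM}(b) holds for the nodal basis by scaling.
Assumption~\ref{Ass:local}(b) holds as soon as $\overline\Omega_k$ contains all elements touching $\overline D_k$.

To verify Assumption~\ref{Ass:FEM}(c), choose $s>m$ with $s>|\mu|+d/2$ for all $\mu\in\mathcal M$.
Define $I_hv$ by evaluating each interior degree of freedom on one fixed element containing its node.
If $v\in H_0^s(\Omega)$, its degrees of freedom are single-valued and vanish on $\partial\Omega$.
The same is true for $v=\chi u$ by the Leibniz rule, because $\mathcal M$ is downward closed.
In both cases $(I_hv)|_T$ is the local nodal interpolant of $v|_T$, and the Bramble--Hilbert lemma gives
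\begin{equation}
\label{BH}
\sum_{i=0}^sh^{2(i-m)}|v-I_hv|_{H^i(T)}^2\lesssim\sum_{i=m}^sh^{2(i-m)}|v|_{H^i(T)}^2.
\end{equation}
Multiplying by $\alpha_T$, summing, and using~\eqref{inverse} proves~\eqref{Ih} for every $\alpha$.
Only Assumption~\ref{Ass:FEM}(a) is left to check in each case.

\subsection{Conforming elements of arbitrary order}
The tensor-product Hermite element~\cite{HZ} has shape functions $\mathbb Q_{2m-1}$ and $\mathcal M=\{0,\dots,m-1\}^d$ at the vertices.
For $m=d=2$ it is the Bogner--Fox--Schmit element.
Here $S_h\subset H_0^m(\Omega)$ and $a_h$ is the continuous form.
The jumps in~\eqref{norm} vanish, so (a) follows from the inverse inequality.
This gives an example for every $m$ and $d$.

\subsection{Fourth- and sixth-order nonconforming elements}
Let $d=2$ and $a_h(u,v)=\sum_T\alpha_T\int_T\nabla^mu:\nabla^mv\,dx$.
The Adini element ($m=2$) has shape functions $\PP_3+\operatorname{span}\{x_1^3x_2,x_1x_2^3\}$ and $\mathcal M=\{0,e_1,e_2\}$ at the vertices.
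The Adini-type element of Jin and Wu~\cite{JW} ($m=3$) has shape functions spanned by $\mathbb Q_1\cdot\{1,x_1^2,x_2^2,x_1^4,x_2^4\}$ and $\mathcal M=\{0,e_1,e_2,2e_1,2e_2\}$.

In both cases, a polynomial $p\in\PP_{m-1}$ whose degrees of freedom vanish at both ends of an edge is zero.
This is clear for $m=2$.
For $m=3$, the conditions at one end $a$ give $p=c(x_1-a_1)(x_2-a_2)$, and the gradient at the other end gives $c=0$.
Thus, for $u\in S_h$, the jumps on an interior or boundary edge $F$ vanish whenever $\nabla^mu=0$ on the adjacent elements.
Finite dimensionality and scaling give
\[
\sum_{i<m}h^{2(i-m)+1}\|[\![\nabla^iu]\!]\|_{L^2(F)}^2\lesssim\sum_{T\supset F}|u|_{H^m(T)}^2.
\]
Since $\alpha_F\le\alpha_T$, this proves (a).

\subsection{Interior penalty methods}
For the $C^0$ interior penalty method~\cite{BS} with $m=d=2$, the space $S_h\subset H_0^1(\Omega)$ consists of $\mathbb Q_2$ Lagrange elements, and $\mathcal M=\{0\}$.
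Let $\bar\alpha_F$ be the harmonic mean of the adjacent coefficient values, so that $\alpha_F\le\bar\alpha_F\le2\alpha_F$.
With the usual averages $\{\cdot\}$ and sign conventions for the normal derivative $\partial_n$, define the symmetric form by
\[
a_h(u,u)=\sum_T\alpha_T\|\nabla^2u\|_{L^2(T)}^2+\sum_F\bar\alpha_F\int_F\Big(2\{\partial_n^2u\}[\![\partial_nu]\!]+\frac{\eta}{|F|}[\![\partial_nu]\!]^2\Big)\,ds.
\]
The jumps of $u$ and of its tangential derivative vanish, and
\[
\bar\alpha_Fh\|\{\partial_n^2u\}\|_{L^2(F)}^2\lesssim\sum_{T\supset F}\alpha_T|u|_{H^2(T)}^2.
\]
Young's inequality now proves (a) for any fixed penalty $\eta$ above a threshold independent of $\alpha$.

Fully discontinuous polynomials of degree at least $m$ are also covered, on simplicial as well as rectangular meshes, for any symmetric form satisfying (a).
In that case one takes an elementwise orthonormal basis and the elementwise $L^2$-projection as $I_h$, for which~\eqref{BH} always holds.

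\section{Conclusion}
\label{Sec:Conclusion}
Under Assumptions~\ref{Ass:FEM} and~\ref{Ass:local}, a sparse interface term removes the factor $(H/\delta)^{2m-1}$ from the condition number of overlapping Schwarz preconditioners.
The coarse problem remains of size $O(N)$, and the bound is unaffected by jumps of the coefficient between coarse elements.
For a constant coefficient and subdomains built from single coarse elements, the relation between the rank of the correction and the condition number is optimal up to constants.

Several questions remain.
The analysis does not cover high-contrast coefficients that vary inside coarse elements, or graded meshes.
It does not track the dependence of the constants on $m$ and on the polynomial degree.
We have not carried out numerical experiments, which would show how large $H/\delta$ must be for the correction to repay its setup cost.

\appendix
\section{Proof of Lemma~\ref{Lem:enrich}}
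\label{App}
For $T\in\cT_h$, choose $p_T\in\PP_{m-1}$ with $|v-p_T|_{H^i(T)}\lesssim h^{m-i}|v|_{H^m(T)}$ for $i\le m$.
Taylor expansion about the points of a face $F\subset\partial T$ shows that $\|p\|_{L^2(T)}^2\lesssim\sum_{i<m}h^{2i+1}\|\nabla^ip\|_{L^2(F)}^2$ for $p\in\PP_{m-1}$.
If $F=T\cap T'$, this and the trace inequality give
\begin{equation}
\label{chain}
h^{-2m}\|p_T-p_{T'}\|_{L^2(T)}^2\lesssim|v|_{H^m(T)}^2+|v|_{H^m(T')}^2+\sum_{i<m}h^{2(i-m)+1}\|[\![\nabla^iv]\!]\|_{L^2(F)}^2.
\end{equation}
For $F\subset\partial\Omega$, the same holds with the terms involving $T'$ deleted.

Two elements of $K$ at distance $O(h)$ are joined by a chain of $O(1)$ elements of $K$ in which consecutive members share a face.
Indeed, $K$ is convex, and we may follow a segment that avoids all faces of codimension at least two.
On the faces crossed, $\alpha_F=\alpha_K$.
Let $\{\eta_T\}_{T\subset K}$ be a smooth partition of unity on $K$, with $\eta_T$ supported within distance $h$ of $T$ and $|\nabla^i\eta_T|\lesssim h^{-i}$.
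Set $\tv=\sum_{T\subset K}\eta_Tp_T$.
On $T$ we have $\tv-p_T=\sum_{T'}\eta_{T'}(p_{T'}-p_T)$, and hence
\[
h^{i-m}|\tv-p_T|_{H^i(T)}\lesssim h^{-m}\sum_{T'\subset K,\ \dist(T,T')\le h}\|p_{T'}-p_T\|_{L^2(T)},\qquad0\le i\le m.
\]
The $L^2$-norms of a polynomial in $\PP_{m-1}$ on elements at distance $O(h)$ are comparable.
We may therefore bound the right-hand side by applying~\eqref{chain} along the chains.
Each face is used $O(1)$ times.
Summing over $T\subset K$ and adding the estimate for $v-p_T$ proves the first assertion.

For $\alpha\equiv1$, repeat the construction on $\Omega$, where such chains exist because $\Omega$ is Lipschitz.
In the definition of $\tv$, omit the terms with $\dist(T,\partial\Omega)\le2h$.
Each omitted polynomial is bounded by~\eqref{chain} along a chain of $O(1)$ elements that ends at a boundary face, so the estimate is preserved.
The resulting function vanishes near $\partial\Omega$ and thus belongs to $H_0^m(\Omega)$.
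\qed

\end{document}
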